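# Nearly Additive but Far from Factorized: Stability of Graph Structure in Model Interpretation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based approximations of the Shapley value assume that features not joined in a graph barely interact. This can mean that the score of a feature subset nearly satisfies the identities of a graph-structured factorization, or that it is near a score satisfying them exactly. We ask how much is lost in passing from the first statement to the second. For a graph without edges the loss is an absolute constant, by a theorem of Kalton and Roberts. For the locality behind L-Shapley, it remains independent of the number $d$ of features. For the decomposability behind C-Shapley and the Myerson value, we show that it grows with $d$. It is $\Theta(\log d)$ on a line, between $d^{1/3}$ and $d^{4/9}\log d$ on a square grid, and $d^{1/2}$ up to logarithms on a grid with three channels. On connected graphs of bounded degree, it is polynomially equivalent to treewidth plus $\log d$.

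## 1 Introduction

A common way to explain a prediction is to score every subset of the input features and to summarize the scores by their Shapley value [13]. There are exponentially many subsets, so structure in the scores is valuable. For text and images, the natural structure is a graph on the features.

Chen, Song, Wainwright and Jordan [2] introduced two estimates that use such a graph. L-Shapley discards distant features. C-Shapley keeps only connected subsets, and is tied to the Myerson value [14], in which the score of a subset is the sum of the scores of its components. Their setting is described as one in which a graph-structured factorization approximates the model. Their error bounds assume something different: that the interactions which the factorization would forbid are small.

We ask whether these two premises are equivalent. *If the scores of disconnected feature subsets add up to within $\varepsilon$, is there an exactly decomposable score within $O(\varepsilon)$?* When the graph has no edges, the Kalton–Roberts theorem [11] says that there is, however many features there are. We have not found the question posed for other graphs.

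The answer is no, and the size of the failure depends on the graph. We determine its order on lines and on bounded-degree trees, show that it is polynomial on image grids, and characterize it up to a polynomial on all connected graphs of bounded degree. The corresponding question for L-Shapley has a positive answer.

Section 2 fixes notation, and Section 3 defines the two kinds of approximate structure. Section 4 states the results and compares them with earlier work. Section 5 lists what remains open. The theorems are proved in the appendix.

## 2 Background and preliminaries

### 2.1 Scores of feature subsets

Let $G=(V,E)$ be a graph on $d\ge2$ features. A *game* is a function $v:2^V\to\mathbb R$ with $v(\emptyset)=0$, and $\|v\|=\max_S|v(S)|$. For $A\subseteq S$, the marginal contribution of $A$ is
$$m_v(S,A)=v(S)-v(S\setminus A).$$

At an input $x$, the importance score of [2] gives the game
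$$v(S)=\mathbb E\big[\log \mathbb P(Y\mid x_S)-\log \mathbb P(Y)\,\big|\,x\big].$$
In the class-specific, plug-in version, $Y$ is the predicted class and the features outside $S$ are masked. Every game arises in that version after rescaling, since a model can be prescribed freely on the masked inputs.

We write $\mathcal C(S)$ for the set of connected components of $S$, and $N_k(A)$ for the set of vertices within distance $k$ of $A$. Two sets are *separated* if they are disjoint and no edge joins them. The treewidth of $G$ is $\operatorname{tw}(G)$. The letters $c,C$ denote positive absolute constants.

### 2.2 The Shapley value and its graph-based estimates

Order the features uniformly at random, and let $S_i$ consist of $i$ and its predecessors. The Shapley value is $\phi_i=\mathbb E\,m_v(S_i,\{i\})$.

L-Shapley of order $k$ replaces $S_i$ by $S_i\cap N_k(i)$. The connected estimate replaces $S_i$ by its component containing $i$, which gives
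$$\tilde\phi_i=\sum_{U\ni i,\ U\text{ connected}}\frac{(|U|-1)!\,|\partial U|!}{(|U|+|\partial U|)!}\;m_v(U,\{i\}),\qquad \partial U=N_1(U)\setminus U .$$
These weights appear in [16]. The C-Shapley weights of [2] are the case $|\partial U|=2$, that of an interior interval of a line.

### 2.3 Nearly additive set functions

Kalton and Roberts [11] proved the following. If a game satisfies $|v(S\cup T)-v(S)-v(T)|\le\varepsilon$ for all disjoint $S,T$, then there are numbers $g_i$ such that $|v(S)-\sum_{i\in S}g_i|\le45\varepsilon$ for every $S$. The obvious choice $g_i=v(\{i\})$ can be wrong by $(d-1)\varepsilon$, so the theorem removes a factor of order $d$.

## 3 Approximate graph structure

### 3.1 Local structure

**Definition 1.** The *local defect of order $k$* of a game is
$$\delta_k(v)=\max_{A\subseteq S}\big|m_v(S,A)-m_v(S\cap N_k(A),A)\big|.$$
The game is *$k$-local* if $\delta_k(v)=0$.

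L-Shapley of order $k$ is exact for $k$-local games.

### 3.2 Connected structure

A game $w$ is *decomposable* if $w(S)=\sum_{U\in\mathcal C(S)}w(U)$ for all $S$. Its values on connected sets are arbitrary.

**Definition 2.** The *defect* of a game and its *distance from decomposability* are
$$\delta(v)=\max_{S,T\text{ separated}}|v(S\cup T)-v(S)-v(T)|,\qquad \operatorname{dist}(v)=\min_{w\text{ decomposable}}\|v-w\|.$$
The *stability constant* $K(G)$ is the least $K$ such that $\operatorname{dist}(v)\le K\delta(v)$ for every game on $G$.

For pairwise separated sets, induction gives
$$\Big|v(S_1\cup\dots\cup S_s)-\sum_j v(S_j)\Big|\le s\,\delta(v).\tag{1}$$
Hence $\delta(v)/3\le\operatorname{dist}(v)\le d\,\delta(v)$.

The defect is an instancewise, set-level counterpart of the assumptions in [2]. For true conditional probabilities, Bayes' rule gives
$$v(S\cup T)-v(S)-v(T)=\mathbb E\Big[\log\frac{\mathbb P(x_S,x_T\mid Y)}{\mathbb P(x_S\mid Y)\mathbb P(x_T\mid Y)}\,\Big|\,x\Big]-\log\frac{\mathbb P(x_S,x_T)}{\mathbb P(x_S)\mathbb P(x_T)}.$$
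The mean absolute values of these two log-ratios are the absolute mutual informations defined in [2].

## 4 Properties

### 4.1 Distance to an exact factorization

Local structure is stable, with a constant that depends only on the size of a neighborhood.

**Theorem 1.** *Suppose that $|N_k(i)|\le b$ for all $i$. Then every game $v$ is within $Cb^78^b\,\delta_k(v)$ of a $k$-local game.*

Our main results concern connected structure.

**Theorem 2.**

*(a) Every graph satisfies $K(G)\le C(\operatorname{tw}(G)+1)\log d$.*

*(b) For each $\Delta$ there are $c_\Delta>0$ and $d_\Delta$ such that every connected graph with maximum degree at most $\Delta$ and $d\ge d_\Delta$ satisfies*
$$K(G)\ge c_\Delta\big(\operatorname{tw}(G)^{1/15}+\log d\big).$$

In particular, $K=\Theta(\log d)$ on lines, cycles and bounded-degree trees. A family of connected bounded-degree graphs has a polylogarithmic stability constant if and only if it has polylogarithmic treewidth.

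For the graphs of grayscale and three-channel images we have sharper bounds.

**Theorem 3.** *Let $n$ be sufficiently large.*

*(a) For the $n\times n$ grid,*
$$c\,d^{1/3}\le K\le C\,d^{4/9}\log d.$$

*(b) For the $n\times n\times3$ grid,*
$$c\sqrt{d/\log d}\le K\le C\sqrt d\,\log d.$$

Both grids have treewidth of order $\sqrt d$. Theorem 2(a) is therefore tight up to logarithms on the second, while planarity makes the first more stable by a power of $d$.

### 4.2 Relating stability to C-Shapley

Explaining the input masked outside $S$ means dividing $v(S)$ among the features of $S$. Call a rule *componentwise* if the score it gives to $i$ depends on $S$ only through the component containing $i$. The connected estimate, applied to each masked input, is such a rule.

**Proposition 1.** *For every game, $|\tilde\phi_i-\phi_i|\le2\delta(v)$. Moreover, $\operatorname{dist}(v)$ is the least possible worst-case gap between $v(S)$ and the sum of the scores of a componentwise rule.*

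*Proof.* Let $U$ be the component of $i$ in $S$. Both $U$ and $U\setminus\{i\}$ are separated from $S\setminus U$, so $|m_v(S,\{i\})-m_v(U,\{i\})|\le2\delta(v)$. Averaging gives the first claim. The total score of a componentwise rule is a decomposable game, and every decomposable $w$ is the total of the rule $w(U)/|U|$. This gives the second claim. ∎

Thus $K(G)$ measures how closely a componentwise explanation can satisfy the axiom that scores sum to the total. On a square grid, there is a model whose connected estimate is within $2\varepsilon$ of the Shapley value at every feature of every masked input. Yet every componentwise rule misses the total by $c\,\varepsilon d^{1/3}$ at some masked input. On a line, some rule always comes within $O(\varepsilon\log d)$.

### 4.3 Connections with related work

**Stability of set functions.** The closest earlier work concerns the graph without edges. Its constant has been reduced below 24 [6] and then below 19 [10], and it is at least 3 [7]. The duality in Lemma 1 is standard in that literature [4]. Kalton and Roberts use concentrators to split and recombine sets, and our proof of Theorem 2(a) follows this idea. The new difficulty is that arbitrary pieces can no longer be merged, and we resolve it with nonblocking networks [1]. The logarithmic lower bound adapts Ribe's use of the function $t\log t$ [15].

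**Graph-restricted games.** Algorithms for the Myerson value [9, 16, 17] start from the game $S\mapsto\sum_{U\in\mathcal C(S)}v(U)$. They do not address how well any decomposable game can approximate $v$.

**Planar tools.** Representing a partial order by curves goes back to [8]; we need a version with small area. The upper bound in Theorem 3(a) uses Clarkson–Shor sampling [5] and a $K_5$ argument like the one for planar balls in [3].

## 5 Discussion

Approximate locality forces a model to be close to a local one. Approximate additivity over disconnected subsets does not force it to be close to a decomposable one, and on image grids the gap is polynomial.

We have not determined the exponent for the square grid, which lies between $1/3$ and $4/9$. Our results are worst-case statements in the uniform norm, and we make no claim about particular trained networks. The upper bounds prove that a factorization exists, but do not find it with few model evaluations.

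## Appendix A. Proofs of the theorems

### A.1 Two lemmas

**Lemma 1 (Duality).** *Let $\mathcal W$ be a linear space of games, and let $v$ be a game. There are probability distributions $\mu,\nu$ on subsets such that $\mathbb E_\mu w=\mathbb E_\nu w$ for all $w\in\mathcal W$, and*
$$\min_{w\in\mathcal W}\|v-w\|=\mathbb E_\mu v-\mathbb E_\nu v.$$

*Proof.* By linear programming duality, the minimum equals $\sum_{S\ne\emptyset}\lambda(S)v(S)$ for some $\lambda$ that annihilates $\mathcal W$ and has $\sum|\lambda(S)|\le1$. Take the positive and negative parts of $\lambda$, and put the missing mass of each on $\emptyset$. ∎

Given a family $\mathcal U$ of nonempty connected sets, a *packing* is a subfamily whose members are pairwise separated.

**Lemma 2 (Packings).** *Let $f$ be a function on packings with $f(\emptyset)=0$. Suppose that $|f(A\cup B)-f(A)-f(B)|\le1$ whenever $A$ and $B$ partition a packing. If two random packings $A^+,A^-$ contain each member of $\mathcal U$ with the same probability, then*
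$$K(G)\ge\tfrac12\big(\mathbb E f(A^+)-\mathbb E f(A^-)\big).$$

*Proof.* Put $v(S)=f(\mathcal C(S)\cap\mathcal U)$. For separated $S,T$, the family $\mathcal C(S\cup T)$ is the disjoint union of $\mathcal C(S)$ and $\mathcal C(T)$, so $\delta(v)\le1$. A decomposable $w$ has the same mean on $\bigcup A^+$ and $\bigcup A^-$. Hence $\mathbb E f(A^+)-\mathbb E f(A^-)\le2\|v-w\|$. ∎

### A.2 Proof of Theorem 1

By scaling, assume $\delta_k(v)\le1$. Then $|v(S\cup T)-v(S)-v(T)|\le1$ whenever $S$ and $T$ are at distance more than $k$.

**Step 1: A sum of neighborhood terms.** Color $V$ with $b^3$ ordered colors so that vertices of the same color are at distance more than $3k$. List the subsets of $N_k(i)\setminus\{i\}$ as $P_j(i)$, $j\le2^b$, allowing repetitions. For a set $A$ of one color, let $P_j(A)=\bigcup_{i\in A}P_j(i)$ and
$$f_j(A)=v(A\cup P_j(A))-v(P_j(A)).$$
On each color class, $f_j$ is additive up to error 2. By the Kalton–Roberts theorem, it is within 90 of some $\sum_{i\in A}g_{i,j}$.

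Given $i\in S$, let $j(i)$ be the first index for which $P_j(i)$ is the set of vertices in $S\cap N_k(i)$ with a smaller color than $i$. Group the elements of $S$ by color and by $j(i)$, and add the groups in increasing order of color. When a group $A$ with index $j$ has just been added, the current set meets $N_k(A)$ in exactly $A\cup P_j(A)$. The increment of $v$ is therefore within 1 of $f_j(A)$.

It follows that $w(S)=\sum_{i\in S}g_{i,j(i)}$ satisfies $\|v-w\|\le\eta:=91b^32^b$. In particular, $\delta_k(w)\le1+4\eta$.

**Step 2: Removing wide terms.** Expand $w(S)=\sum_{T\subseteq S}c_T$. Each $T$ with $c_T\ne0$ lies in some $N_k(i)$. Call such a $T$ *wide* if it contains vertices $a,a'$ at distance more than $k$, and fix such a pair. Then
$$c_T=\sum_{a\in R\subseteq T}(-1)^{|T\setminus R|}\big[m_w(R,\{a\})-m_w(R\cap N_k(a),\{a\})\big],$$
because the subtracted terms cancel when $a'$ is toggled. For some $R=R_T$, the bracket $e_T$ thus satisfies $|e_T|\ge2^{-b}|c_T|$.

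Greedy coloring divides the wide sets into $2b^42^b$ classes such that, within a class, the sets are at distance more than $2k$ and the $e_T$ have one sign. For one class, let $S$ be the union of the $R_T$, and let $A$ be the set of the chosen vertices $a$. Since $w$ is exactly additive over sets at distance more than $2k$,
$$\sum|e_T|=|m_w(S,A)-m_w(S\cap N_k(A),A)|\le1+4\eta.$$
Deleting all wide terms changes $w$ by at most $2b^44^b(1+4\eta)$ and leaves a $k$-local game. ∎

### A.3 Proof of Theorem 2

#### Part (a)

We use the following theorem of Bassalygo and Pinsker [1]. For each $M\ge2$ there is an acyclic directed graph with $M$ inputs (sources), $M$ outputs (sinks) and at most $C_0M\log M$ arcs that is *strictly nonblocking*. That is, given any vertex-disjoint paths from inputs to outputs, any unused input can be joined to any unused output by a path disjoint from them.

Assume $\delta(v)\le1$. After subtracting a decomposable game, we may also assume $\|v\|\le d$. By Lemma 1, it suffices to bound $\mathbb E_\mu v-\mathbb E_\nu v$ when each connected set has the same probability of being a component under $\mu$ and $\nu$.

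**Step 1: Reduction to tilings of a tree.** Take a rooted tree decomposition $\mathcal T$ with at most $d$ nodes and with bags of size at most $h=\operatorname{tw}(G)+1$. The *footprint* of a connected set $U$ is the subtree of nodes whose bags meet $U$. Its *top* is its node nearest the root. We use two facts:

- Connected sets with disjoint footprints are separated.
- If two subtrees meet, and the top of the first is no deeper than the top of the second, then the first contains the top of the second.

Each node lies in the footprints of at most $h$ components of a given $S$. Color the components greedily in order of the depth of their tops. By the second fact, this divides them into $h$ classes, possibly empty, each with pairwise disjoint footprints.

Let $\bar\mu$ be the law of a uniformly chosen class when $S\sim\mu$, and define $\bar\nu$ likewise. We evaluate $v$ on a class by taking its union. By (1),
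$$|\mathbb E_\mu v-h\,\mathbb E_{\bar\mu}v|\le h,\qquad |\mathbb E_\nu v-h\,\mathbb E_{\bar\nu}v|\le h.\tag{2}$$

Call the connected sets *tiles*, and add for each node $x$ a blank tile with footprint $\{x\}$ and no features. Filling in blanks turns a class into a *tiling*, whose footprints partition $\mathcal T$. Each tile $\tau$ has the same probability $q(\tau)$ under $\bar\mu$ and $\bar\nu$. For blanks, this follows because the probabilities of the tiles covering a node sum to one.

**Step 2: Rearranging tiles.** We claim that if two lists of tilings $A_1,\dots,A_M$ and $A'_1,\dots,A'_M$ contain each tile equally often, then
$$\Big|\sum_jv(A_j)-\sum_jv(A'_j)\Big|\le2C_0M\log M.\tag{3}$$

Match the copies of each tile in the two lists. Regard a copy that lies in $A_j$ and $A'_{j'}$ as a call from input $j$ to output $j'$ of the network. We route the calls in order of the depth of their tops, so that calls with intersecting footprints receive vertex-disjoint paths.

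To see that this is possible, consider a call with top $x$. The earlier calls whose footprints meet its own all cover $x$, so their paths are pairwise disjoint. None of them uses its input or output, since each $A_j$ and $A'_j$ is a tiling. The nonblocking property provides the required path.

For a vertex or arc $z$ of the network, let $S_z$ be the union of the tiles routed through $z$. These tiles have disjoint footprints, so they are pairwise separated. By (1), if $z$ is not an output, then $v(S_z)$ differs from the sum of $v(S_e)$ over its outgoing arcs $e$ by at most its out-degree. The same holds for incoming arcs if $z$ is not an input. Sum both estimates over $z$ and subtract. All arcs and internal vertices cancel, which leaves (3).

**Step 3: A canonical distribution.** Define a procedure $\Phi$ that reads a stream of tilings and builds one tiling. It visits the nodes in order of depth. At each node $x$ not yet covered, it reads new terms of the stream until one has a tile with top $x$, and takes that tile. By the second fact above, the chosen footprints are disjoint.

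Run $\Phi$ on independent samples from $\bar\mu$, and let $p_x=\sum_{\operatorname{top}(\tau)=x}q(\tau)$. We show by induction on depth that each tile $\tau$ is chosen with probability $q(\tau)$. The node $x$ is uncovered at its turn with probability
$$1-\sum_{\tau\text{ covers }x,\ \operatorname{top}(\tau)\ne x}q(\tau)=p_x.$$
In that case, a tile $\tau$ with top $x$ is chosen with probability $q(\tau)/p_x$, which completes the induction.

The law $\mu^*$ of the output depends only on $q$. The expected number of terms read is $\sum_{x:\,p_x>0}p_x\cdot p_x^{-1}\le d$.

**Step 4: Shuffling.** Let $M=d^5$, and draw $A_1,\dots,A_M$ independently from $\bar\mu$. Build $A'_1,\dots,A'_M$ by visiting the nodes in order of depth. At $x$, deal the tiles with top $x$ to the new tilings that do not yet cover $x$, using a uniformly random bijection. The two counts agree: both equal $M$ minus the number of tile copies that cover $x$ and have a different top.

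By symmetry and (3),
$$|\mathbb E_{\bar\mu}v-\mathbb E\,v(A'_1)|\le10C_0\log d.$$

Whenever $A'_1$ needs a tile at $x$, it receives one from a uniformly chosen $A_j$ that has a tile with top $x$. So $A'_1$ has the law of $\Phi(A_{I_1},A_{I_2},\dots)$, where the indices $I_t$ are independent and uniform.

The first $d^2$ indices are distinct except with probability at most $d^4/M=1/d$, and distinct indices give independent samples. On independent samples, $\Phi$ reads more than $d^2$ terms with probability at most $1/d$, by Markov's inequality. The law of $A'_1$ is therefore within $2/d$ of $\mu^*$ in total variation. Since $\|v\|\le d$,
$$|\mathbb E_{\bar\mu}v-\mathbb E_{\mu^*}v|\le10C_0\log d+4.$$
The same bound holds for $\bar\nu$, with the same $\mu^*$. Together with (2), this proves part (a).

#### Part (b)

**The logarithmic term.** Let $N=\lfloor(d/(\Delta+1)^2)^{1/3}\rfloor$. We first choose $N$ pairwise separated connected blocks with $N$ vertices each. While fewer than $N$ have been chosen, the blocks and their neighbors occupy at most $(\Delta+1)N^2$ vertices. The rest of $G$ has at most $\Delta(\Delta+1)N^2$ components and at least $\Delta(\Delta+1)N^3$ vertices. Some component thus contains a further block.

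Index the blocks by $t\in\mathbb Z_N$. In block $t$, take $N$ distinct nested nonempty connected sets, and label them $U_{a,b}$ with $a,b\in\mathbb Z_N$ and $a+b=t$. A packing has at most one member in each block, hence at most $N$ members. Each row (fixed $a$) and each column (fixed $b$) is a packing.

Let $r_a$ and $c_b$ count the members of a packing $A$ in row $a$ and column $b$. With $\psi(t)=t\log_2t$ and $\psi(0)=0$, put
$$f(A)=\frac1N\Big(\sum_a\psi(r_a)-\sum_b\psi(c_b)\Big).$$
Since $0\le\psi(s+t)-\psi(s)-\psi(t)\le s+t$, Lemma 2 applies. Take $A^+$ to be a uniform row and $A^-$ a uniform column. Then $f(A^\pm)=\pm\log_2N$, so $K(G)\ge\log_2N$.

**The treewidth term.** Suppose that $H$ is an induced minor of $G$. Replacing each vertex of $H$ by its branch set sends connected sets to connected sets, and preserves both separation and its failure. The construction in Lemma 2 then carries a game on $H$ to a game on $G$ with no larger defect and no smaller distance. Hence $K(H)\le K(G)$.

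Korhonen [12] proved that a graph with maximum degree at most $\Delta$ and treewidth at least $C(n^{10}+2^{\Delta^5})$ has the $n\times n$ grid as an induced minor. The lower bound in Theorem 3(a), whose proof uses only Lemma 2, now gives $K(G)\ge c\operatorname{tw}(G)^{1/15}$ once the treewidth exceeds a constant depending on $\Delta$. Smaller treewidths are covered by the logarithmic term. ∎

### A.4 Proof of Theorem 3

#### Part (a), lower bound

We represent binary words by connected sets that are separated exactly when one word is a proper prefix of the other.

Take a grid with rows $0,\dots,2N-1$ and $4N^2$ columns. Divide it into $2N$ *sites* of $2N$ consecutive columns, labeled $(j,\pm1)$ for $1\le j\le N$. Number the columns within each site from $0$ to $2N-1$.

For a word $\omega\in\{\pm1\}^t$ with $0\le t<N$, let $P_\omega$ be the path that crosses the grid along row $t$, with a detour in each site $(j,\omega_j)$, $j\le t$. The detour climbs column $N-1-t$ to row $N+t$, follows that row to column $N+t$, and descends to row $t$.

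Paths of words of equal length meet. For lengths $t<t'$, there are three cases within a site:

- If the shorter word makes no detour, its path stays in row $t$, below the other path.
- If both make a detour, the detours are strictly nested and disjoint.
- If only the shorter word makes a detour, it crosses row $t'$ and meets the other path.

Thus two paths are disjoint exactly when one word is a proper prefix of the other.

Next we fold the strip into a square. Cut it into $\lceil\sqrt N\rceil$ pieces of nearly equal length and stack them, giving every second piece a half-turn. Join consecutive pieces by $2N$ nested U-turns in margins of width $2N$. This places a subdivision of the strip in a square grid of side $O(N^{3/2})$.

Finally, double all coordinates and fill in the midpoints of the edges of each path. Disjoint paths become separated connected sets, and intersecting paths still intersect. So in a square grid with $O(N^3)$ vertices, we have a family whose packings are exactly the chains of words in the prefix order.

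For a nonempty chain $A$, let $f(A)$ be the sum, over all its words except the longest, of the letter that follows that word in the longest one. If a chain is split into nonempty parts $A$ and $B$, then $f(A\cup B)-f(A)-f(B)$ is a single letter. Lemma 2 therefore applies.

Draw $\xi$ uniformly from $\{\pm1\}^N$, and let $A^\pm$ consist of the proper prefixes of $\xi$ that are followed by $\pm1$. A word of length $t$ belongs to each of $A^+$ and $A^-$ with probability $2^{-t-1}$. Also,
$$f(A^+)-f(A^-)\ge|A^+|+|A^-|-2=N-2.$$
Hence $K\ge N/2-1$, and we may take $N$ of order $d^{1/3}$.

#### Part (a), upper bound

Assume $\delta(v)\le1$, and put $L=4\lceil\log_2d\rceil$. For $R\subseteq V$, let $\epsilon(R)\ge0$ be the least number for which some decomposable game $w_R$ satisfies
$$|v(S)-w_R(S)|\le L+\epsilon(R)\,|\mathcal C(S)|\qquad\text{for all }S\subseteq R.\tag{4}$$

**Lemma 3.** *If $R_1,\dots,R_s$ are nonempty and pairwise separated, then $\sum_j\epsilon(R_j)\le8L$.*

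*Proof.* Work inside $\bigcup_jR_j$, and start from any distribution on subsets. In round $t$, let $X$ be the union of those $R_j$ for which the $t$-th binary digit of $j-1$ is one. Replace the distribution by the law of $(S\cap X)\cup(S'\setminus X)$, where $S,S'$ are independent samples from it.

Each round preserves the law of every piece $S\cap R_j$ and changes the mean of $v$ by at most 2. After $t$ rounds, the groups of pieces defined by the first $t$ digits are mutually independent. After $\lceil\log_2s\rceil$ rounds, all pieces are independent.

Two distributions with the same laws of pieces thus have means within $L$ of each other. By Lemma 1, $v$ is within $L$ of a game $u(S)=\sum_jv_j(S\cap R_j)$, where $v_j$ is a game on $R_j$. For $S\subseteq R_j$ we have $|v(S)-v_j(S)|\le L$, so (1) gives $\epsilon(R_j)\le\delta(v_j)$.

For each $j$, choose a separated pair attaining $\delta(v_j)$. Take unions of these pairs, once over the indices with positive error and once over those with negative error. This gives $\sum_j\delta(v_j)\le2\delta(u)\le2(1+3L)\le8L$. ∎

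Cut the grid into $J=O(n^2/r^2)$ rectangular *cells* with sides at most $r=\lceil n^{8/9}\rceil$. The *rim* of a cell consists of its at most $4r$ perimeter vertices. Call a connected set *inner* if it avoids all rims, and *outer* otherwise.

An outer set meets the rim of every cell that it meets. So at most $4r$ outer components of any set meet a given cell. The *type* $\kappa(U)$ of an outer set $U$ is the union of the cells that it meets.

**Step 1: The outer components of any set have $O(J^4)$ distinct types.** Regard types as sets of cells, and suppose that they shatter five cells $Q_1,\dots,Q_5$. For each pair $i,j$, some component $U_{ij}$ then meets $Q_i$ and $Q_j$ and none of the other three. Fix a vertex in each $Q_i$, and join the $i$-th to the $j$-th by a path in $Q_i\cup U_{ij}\cup Q_j$.

Disjoint pairs receive disjoint paths. This contradicts van Kampen's theorem that, under every continuous map of $K_5$ to the plane, some two nonadjacent edges meet. No five cells are shattered, so the Sauer–Shelah lemma bounds the number of types by $\sum_{i\le4}\binom Ji$.

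**Step 2: The outer components of any set can be divided into $O(r)$ classes, each with pairwise separated types.** Call two components *close* if their types are not separated. There are four partitions of the cells into dominoes and single cells such that any close pair meets a common part of one partition. Each part meets at most $8r$ outer components.

Fix one partition and any $s$ of the components. Keep each component independently with probability $p=1/(8r)$. In every part that meets exactly two kept components, join them by a shortest path within that part. The joined pairs form a minor of the grid on the kept components. By planarity, their expected number is at most $3ps$.

A pair that meets a common part is joined with probability at least $p^2(1-p)^{8r}\ge p^2/4$. Hence there are at most $96rs$ such pairs. Any $s$ components thus contain at most $384rs$ close pairs, and greedy coloring needs at most $769r$ colors.

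**Step 3: Assembling the approximation.** Deleting the rims leaves a graph of treewidth at most $r$. By Theorem 2(a), some decomposable $w_0$ is within $O(r\log d)$ of $v$ on that graph. Define a decomposable game by
$$w(U)=\begin{cases}w_0(U)&\text{if $U$ is inner,}\\ w_{\kappa(U)}(U)&\text{if $U$ is outer.}\end{cases}$$

Given $S$, split it into its inner part and one part for each type. By (1), (4) and Step 1,
$$|v(S)-w(S)|\le O(r\log d)+O(LJ^4)+\sum_{U\in\mathcal C(S)\text{ outer}}\epsilon(\kappa(U)).$$
By Step 2 and Lemma 3, the last sum is $O(rL)$. Both $r$ and $J^4$ are $O(n^{8/9})=O(d^{4/9})$, which proves the bound.

#### Part (b)

The treewidth is at most $3n$, so the upper bound follows from Theorem 2(a). For the lower bound, we construct connected sets $U_{a,b}$, with $a,b\in\mathbb Z_N$, such that two of them are separated exactly when their labels share one coordinate.

A *test* is a pair $X,Y\subseteq\mathbb Z_N$. A label $(a,b)$ is *positive* for the test if $a\in X$ and $b\in Y$, and *negative* if $a\notin X$ and $b\notin Y$. Labels that share a coordinate never have opposite signs.

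If two labels differ in both coordinates, a uniformly random test makes the first positive and the second negative with probability $1/16$. Let $\ell=\lceil8\sqrt{\ln N}\rceil$. Since $N^4(15/16)^{\ell^2}<1$, there are $\ell^2$ tests that serve all such ordered pairs. Index them by $(\alpha,\beta)\in\{1,\dots,\ell\}^2$.

Suppose that $n\ge3N\ell+1$. Give each $t\in\mathbb Z_N$ its own $\ell$ rows of layer 1 and its own $\ell$ columns of layer 3, all at coordinates divisible by three. Add the layer-2 vertices at which a row of $t$ crosses a column of $t$. The resulting sets $W_t$ are connected and pairwise separated.

For $s\ne t$, let row $\alpha$ of $s$ cross column $\beta$ of $t$ at $(x,y)$. Attach test $(\alpha,\beta)$ to the adjacent vertices
$$z=(x+1,y,2),\qquad z'=(x+1,y,3).$$
Call $z$ a *positive contact* of $s$, and $z'$ a *negative contact* of $t$. Among the vertices used in the construction, $z$ is adjacent only to $z'$ and $W_s$, and $z'$ is adjacent only to $z$ and $W_t$.

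For $t=a+b$, let $U_{a,b}$ consist of:

- the set $W_t$;
- the positive contacts of $t$ whose tests make $(a,b)$ positive;
- the negative contacts of $t$ whose tests make $(a,b)$ negative.

These sets are connected and distinct. Two of them with the same $t$ overlap, and their labels differ in both coordinates. Two with different $t$ are disjoint, and they are adjacent exactly when some test gives their labels opposite signs. This proves the required property.

Every packing therefore has constant $a$ or constant $b$. For a nonempty packing $A$, put $f(A)=|A|-1$ in the first case and $f(A)=1-|A|$ in the second. The definitions agree on single members, and splitting a packing creates an error of at most one.

Apply Lemma 2 with $A^+=\{U_{a,b}:b\in\mathbb Z_N\}$ for a uniform $a$, and $A^-=\{U_{a,b}:a\in\mathbb Z_N\}$ for a uniform $b$. It gives $K\ge N-1$. We may take $N$ of order $n/\sqrt{\log n}$, which completes the proof. ∎
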